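\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{asmp}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\I}{\mathbf I}
\newcommand{\polylog}{\operatorname{polylog}}

\title{A Short Proof of the Filtering Guarantee for Shadow Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Shadow learning defends federated models against backdoors by discarding clients whose representations are spectral outliers after robust whitening. Its main theorem, due to Wang, Hayase, Fanti and Oh, says that in a Gaussian model this filter lowers the poisoned fraction from $\alpha$ to $O(\alpha^m)$ for any fixed $m$. We give a short proof that uses no matrix perturbation theory. The only property of the top eigenvector that we need is that it maximizes a sum of squares. For a filter that is fitted and then applied to new data, the setting of the original proof, we obtain every exponent $m$ from $\tilde O(d^2/\alpha^2)$ samples in place of $\tilde O(d^2/\alpha^3)$. For a filter applied to the same $n$ points that it was fitted on, we obtain the bound $2\max\{\alpha^m,d/n\}$, and we show that accurate robust estimates alone do not allow the second term to be dropped.
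\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model on updates from clients whose data it never sees. A few malicious clients can exploit this to plant a backdoor. They stamp a trigger on some of their samples and relabel them, and the trained model then sends triggered inputs to the label they chose. The \emph{shadow learning} defense of Wang, Hayase, Fanti and Oh \cite{whfo} responds by training an early-stopped model on the clients that pass an outlier filter called SPECTRE \cite{spectre}.

The defense is justified by \cite[Theorem 1]{whfo}. If clean and poisoned representations are Gaussian, and their means are a large multiple of $\sqrt{\log(1/\alpha)}$ standard deviations apart, then filtering reduces the poisoned fraction from $\alpha$ to $O(\alpha^m)$. The proof in \cite{whfo} estimates the two objects that the filter computes. (1) For the \emph{scoring direction}, it splits the error of the whitened covariance into four terms, bounds the size of the spike from below, and combines the Davis--Kahan theorem \cite{dk} with a rank-two norm comparison and the optimality of a rank-one approximation. (2) For the \emph{threshold}, it places the empirical quantile between two perturbed Gaussian quantiles. The sampling errors in these steps are stated without derivation, and the final tail bound treats the direction as independent of the points that it scores.

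\paragraph{Contributions.}
We show that neither object has to be estimated accurately. For the direction we compare two values of the function being maximized. For the threshold a very wide interval is enough. The dependence between a point and the direction that scores it is removed by adding two inequalities. The resulting proof (Appendix~\ref{app:main}) includes all sampling errors. It cites two results: the accuracy guarantee of the robust estimator, which the algorithm calls as a subroutine and which \cite{whfo} also relies on, and the textbook Vapnik--Chervonenkis (VC) inequality for half-spaces.

\subsection{Related Work}

We know of no proof of the theorem other than the one in \cite{whfo}. Our argument draws on three lines of work.

(1) In \emph{spectral filtering}, the closest work is that of Tran, Li and M\k{a}dry \cite{tran}, who analyze top-eigenvector scores without whitening. Their guarantee is stated for populations with bounded covariance and needs separation of order $\alpha^{-1/2}$. The comparison of quadratic forms in our Lemma~\ref{lem:direction} is adapted from the proof of their Lemma~3.3. SPECTRE \cite{spectre} adds robust whitening and the quantum entropy (QUE) scores of \cite{que}.

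(2) In \emph{robust estimation}, Diakonikolas et al.\ \cite{dkk19,dkk17} provide the subroutine. Union bounds over subsets of the sample, like the one we use for Theorem~\ref{thm:main}(b), are standard in that literature \cite[Section 4.2.1]{dkk19}.

(3) \emph{Leave-one-out analysis} is an established way to decouple a sample point from an empirical eigenvector \cite{afw,zz}. It usually proceeds by bounding how far the eigenvector moves when the point is deleted. We instead use the fact, familiar from the stability theory of empirical risk minimization \cite{mnpr}, that the leave-one-out loss at a point is at least its in-sample loss.

\section{Problem Statement}
\label{sec:setting}

In round $r$ the server receives a \emph{batch} $S=(h_1,\dots,h_{n_r})$ of representations in $\R^d$, one per client. Given estimates $\hat\mu$ and $\hat\Sigma$ of the clean mean and covariance, it forms $\tilde h_i=\hat\Sigma^{-1/2}(h_i-\hat\mu)$. The \emph{score} of $h_i$ is $(v^\top\tilde h_i)^2$, where $v$ is a top unit eigenvector of $\frac1{n_r}\sum_i\tilde h_i\tilde h_i^\top$. The defense has two routines \cite[Algorithms 2--4]{whfo}.
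\begin{itemize}
\item \textsc{GetThreshold} is run once, on a batch $S_0$ of size $n_0$. It obtains $(\hat\mu,\hat\Sigma)$ from the robust estimator \textsc{RobustEst} of \cite{dkk19}, scores $S_0$, and sets $T$ to be the $\lceil1.5\alpha n_0\rceil$-th largest score.
\item \textsc{Filter} scores the current batch $S$, keeping $(\hat\mu,\hat\Sigma)$ and computing $v$ from $S$. A point \emph{passes} if its score is less than $T$.
\end{itemize}
In the \emph{calibration round} $S=S_0$. In a \emph{later round}, $S$ is a new sample, independent of $S_0$ and of the estimates.

\paragraph{Parameters.}
As in the proof in \cite[Appendix D.1]{whfo}, the routines are given the true rate $\alpha$, no dimension reduction is applied ($k=d$), and the QUE parameter is $\beta=\infty$, which yields the score above. Appendix~\ref{app:params} explains why $k$ and $\beta$ cannot be left arbitrary.

\paragraph{Metrics.}
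Let $S_{\rm poison}$ be the poisoned points of $S$, and let $S_{\rm filter}$ be the points that do not pass. We want to bound the poisoned fraction after filtering,
\[
\alpha_{\rm out}\;=\;\frac{|S_{\rm poison}\setminus S_{\rm filter}|}{n_r-|S_{\rm filter}|}\;.
\]

\section{Design of the Proof}
\label{sec:design}

Consider the family of affine functions
\[
\cF\;=\;\bigl\{\,h\mapsto v^\top\hat\Sigma^{-1/2}(h-\hat\mu)\;:\;\|v\|=1\,\bigr\}.
\]
The score of $h_i$ is $f_S(h_i)^2$, where $f_S$ maximizes $\sum_jf(h_j)^2$ over $f\in\cF$. We use this description in place of eigenvectors. Below, $\mu_p$ is the poison mean and $\rho$ is its Mahalanobis distance from the clean mean.

\paragraph{Insight 1: The direction matters only through one number.}
Every $f\in\cF$ is nearly standard normal on clean data, so its mean square on the batch is close to $1+\alpha f(\mu_p)^2$. Any near-maximizer must therefore have $|f(\mu_p)|\ge\rho/2$.

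\paragraph{Insight 2: Crude bounds on the threshold suffice.}
If $T\ge1$, then half of the batch passes. If $T<\rho^2/16$, then a poisoned point passes only by deviating from its mean by more than $\rho/4$ in the scoring direction.

\paragraph{Insight 3: A point can only raise its own score.}
Including the term $f(h_i)^2$ in the objective cannot decrease the value of that term at the maximizer. So a point that passes would also pass under the direction computed without it, and for that direction the one-dimensional Gaussian tail bound applies.

\section{Analysis}
\label{sec:analysis}

We work in the model of \cite[Assumption 1]{whfo}.

\begin{asmp}
\label{asmp:main}
The points of a batch are independent. Each is clean, with law $\cN(\mu_c,\Sigma_c)$, with probability $1-\alpha$, and is otherwise poisoned, with law $\cN(\mu_p,\Sigma_p)$. In spectral norm, $\|\Sigma_c^{-1/2}\Sigma_p\Sigma_c^{-1/2}\|\le\xi<1$.
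\end{asmp}

Write $\Delta=\mu_p-\mu_c$ and $\rho=\|\Sigma_c^{-1/2}\Delta\|$.

\begin{thm}[Filtering guarantee]
\label{thm:main}
There are universal constants $c,\alpha_0>0$ and a sample size $N=(d^2/\alpha^2)\polylog(d/\alpha)$ for which the following holds. Under Assumption~\ref{asmp:main}, let $m\in\mathbb Z_+$, $\alpha\le\alpha_0$, $n_0,n_r\ge N$ and $\rho\ge c\sqrt{m\log(1/\alpha)}$.
\begin{enumerate}
\item[(a)] In a later round, $\alpha_{\rm out}\le2\alpha^m$ with probability at least $9/10$.
\item[(b)] In the calibration round, $\alpha_{\rm out}\le2\max\{\alpha^m,\,d/n_r\}$ with probability at least $9/10$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. For comparison, \cite[Theorem 1]{whfo} asserts that $\alpha_{\rm out}\le c_m'\alpha^m$ with probability $9/10$, for large enough $n_r=\Omega((d^2/\alpha^3)\polylog(d/\alpha))$ and $\rho\ge c_m\sqrt{\log(1/\alpha)+\xi}$. That statement does not name the round. Its proof first fits the filter and then applies Gaussian tail bounds to points presented ``at test time'', which is the setting of part~(a).

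Part~(a) proves the assertion for every $m$, with $c_m=c\sqrt m$ and $c_m'=2$, and it saves a factor $1/\alpha$ in the sample size. Part~(b) proves the assertion in the calibration round as well, as soon as $n_r\ge d/\alpha^m$. At the sample size of \cite{whfo} this condition is automatic for $m\le3$, which includes the choice $m=3$ suggested there.

One reading remains, namely the calibration round with $m\ge4$ and only $(d^2/\alpha^3)\polylog(d/\alpha)$ points. We do not claim the bound $O(\alpha^m)$ there. The next result, proved in Appendix~\ref{app:example}, shows that it does not follow from the accuracy of \textsc{RobustEst}, which is the only property of that subroutine used here or in \cite{whfo}.

\begin{propo}[Accurate estimates can hide a calibration point]
\label{prop:example}
Fix any $C\ge2c$ and let $\alpha\to0$. Take $d=\lceil\alpha^{-1/4}\rceil$, $\mu_c=0$, $\Sigma_c=\I$, $\Sigma_p=\I/2$, and $\mu_p=\rho e_1$ with $\rho=C\sqrt{\log(1/\alpha)}$. Let $d^2/\alpha^3\le n_r=o(\alpha^{-4})$. There are estimates, computed from the batch, such that with probability $1-o(1)$ we have $\hat\mu=\mu_c$ and $\|\hat\Sigma-\Sigma_c\|_F\le\alpha$, and yet $\alpha_{\rm out}\ge1/n_r\gg\alpha^4$ in the calibration round.
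\end{propo}

\section{Conclusion}

The filtering guarantee for shadow learning follows from the definition of the scoring direction as a maximizer. One comparison of objective values shows that this direction separates the poison mean from the clean data. A second comparison decouples it from the point being scored. We leave open whether a particular implementation of \textsc{RobustEst} is stable enough to remove the term $d/n_r$ in the calibration round.

\appendix
\section*{Appendix}

\section{Complete Proofs}

Theorem~\ref{thm:main} is proved entirely in Appendix~\ref{app:main}. The other two subsections concern the limits of the statement.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We first fix two events, one about the estimates and one about the data. On these events, two deterministic lemmas control the direction and the threshold. We then count the poisoned points that pass.

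\paragraph{The estimates.}
We use the following weak form of the guarantee for the subroutine. The cited results allow any failure probability, bound the covariance error in Frobenius norm, and give a smaller error for the mean.

\begin{thm}[{Accuracy of \textsc{RobustEst}; \cite[Theorem 1.2 and Sections 4.4, 4.5, 5.2]{dkk19}}]
\label{thm:robust}
There is a universal $K\ge1$ with the following property. For small enough $\alpha$, given at least $(d^2/\alpha^2)\polylog(d/\alpha)$ samples from $\cN(\mu_c,\Sigma_c)$ contaminated at rate $\alpha$, the output of \textsc{RobustEst} satisfies, with probability at least $19/20$,
\begin{equation}
\label{eq:robust}
\|\hat\Sigma^{-1/2}\Sigma_c\hat\Sigma^{-1/2}-\I\|\le\varepsilon,\qquad
\|\hat\Sigma^{-1/2}(\mu_c-\hat\mu)\|^2\le\varepsilon,\qquad\text{where }\varepsilon=K\alpha\log(1/\alpha).
\end{equation}
\end{thm}

Set $c=10\sqrt K$. Take $\alpha_0\le1/400$ so small that Theorem~\ref{thm:robust} applies and $\varepsilon\le1/100$. The hypothesis on $\rho$ then gives
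\begin{equation}
\label{eq:const}
\alpha\le\varepsilon\le\alpha\rho^2/100,\qquad e^{-\rho^2/100}\le\alpha^m,\qquad\rho\ge20.
\end{equation}
Under \eqref{eq:robust}, every $f\in\cF$ has the form
\begin{equation}
\label{eq:form}
f(h)=a+w^\top\Sigma_c^{-1/2}(h-\mu_c),\qquad a^2\le\varepsilon,\qquad\bigl|\|w\|^2-1\bigr|\le\varepsilon,
\end{equation}
with $a=f(\mu_c)$ and $w=\Sigma_c^{1/2}\hat\Sigma^{-1/2}v$. So $f$ maps the clean law to $\cN(a,\|w\|^2)$, and it maps the poison law to $\cN(f(\mu_p),s^2)$ for some $s^2\le\|w\|^2\le1.01$.

\paragraph{The data.}
Let $P$ and $\E_P$ denote probability and expectation under the mixture law, and let $P_S$ and $\E_S$ denote their empirical versions on a batch $S$ of size $n$. Put $y=(1,\Sigma_c^{-1/2}(h-\mu_c))\in\R^{d+1}$. Call $S$ \emph{typical} if
\begin{equation}
\label{eq:typical}
\|\E_S\,yy^\top-\E_P\,yy^\top\|_F\le\alpha\rho^2/20
\qquad\text{and}\qquad
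\sup_H|P_S(H)-P(H)|\le\alpha/10,
\end{equation}
where $H$ ranges over closed half-spaces. Neither condition involves the estimates.

In each component, $\|y\|^2\le1+2\rho^2+2\|z\|^2$ for a centered Gaussian $z$ with covariance at most $\I$. As $\E\|z\|^4\le3d^2$, we get $\E_P\|y\|^4\le(1+2\rho^2+2\sqrt3\,d)^2\le9d^2\rho^4$. By independence, the Frobenius norm in \eqref{eq:typical} has mean square at most $\E_P\|y\|^4/n$. So the first condition fails with probability at most $3600d^2/(\alpha^2n)$. By the VC inequality \cite[Theorem 12.5 and Chapter 13]{dgl}, the supremum in \eqref{eq:typical} exceeds $t$ with probability at most $8(n+1)^{d+1}e^{-nt^2/32}$. We may therefore choose $N$ so that Theorem~\ref{thm:robust} applies and each batch is typical with probability at least $49/50$.

\begin{lemma}[Near-maximizers detect the poison]
\label{lem:direction}
Suppose that \eqref{eq:robust} holds and $S$ is typical. If $f\in\cF$ and $\E_Sf^2\ge\E_Sf_S^2-\alpha\rho^2/4$, then $|f(\mu_p)|\ge\rho/2$.
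\end{lemma}

\begin{lemma}[Crude quantiles]
\label{lem:quantile}
Suppose that \eqref{eq:robust} holds and $S$ is typical. Then every $f\in\cF$ satisfies $1/2\le P_S(|f|<1)\le3/4$ and $P_S(|f|\ge\rho/4)\le1.3\alpha$.
\end{lemma}

Write $n=n_r$. Let $G$ be the event that \eqref{eq:robust} holds and both $S_0$ and $S$ are typical, so that $\Pr(G)\ge0.91$. On $G$, Lemma~\ref{lem:quantile} applied to $S_0$ gives
\begin{equation}
\label{eq:T}
1\le T<\rho^2/16 .
\end{equation}
Applied to $S$, the lemma then shows that at least $n/2$ points pass. It remains to bound the number of poisoned points that pass, on $G$ and outside a further event of probability $0.01$.

\paragraph{Part (a).}
Fix $S_0$ and estimates satisfying \eqref{eq:robust}. This fixes $\cF$ and leaves the law of $S$ unchanged. Let $f_i\in\cF$ be a maximizer of $A_i(f)=\sum_{j\ne i}f(h_j)^2$, chosen as a function of $(h_j)_{j\ne i}$. By the definitions of $f_i$ and $f_S$,
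\[
A_i(f_i)\ge A_i(f_S)\qquad\text{and}\qquad A_i(f_S)+f_S(h_i)^2\ge A_i(f_i)+f_i(h_i)^2 .
\]
Suppose that $G$ holds and $h_i$ passes. Adding the two inequalities gives $|f_i(h_i)|\le|f_S(h_i)|<\rho/4$. The first inequality also gives $\E_Sf_i^2\ge\E_Sf_S^2-\rho^2/(16n)$. Since $\alpha n\ge1$, Lemma~\ref{lem:direction} yields $|f_i(\mu_p)|\ge\rho/2$. Thus, on $G$, a poisoned $h_i$ can pass only if the event
\[
B_i=\bigl\{\,h_i\text{ is poisoned and }|f_i(h_i)-f_i(\mu_p)|>\rho/4\,\bigr\}
\]
occurs. The function $f_i$ is independent of $h_i$ and of whether $h_i$ is poisoned. The Gaussian tail bound and \eqref{eq:const} therefore give $\Pr(B_i)\le2\alpha e^{-\rho^2/33}\le2\alpha^{m+1}$. By Markov's inequality, more than $\alpha^mn$ of the $B_i$ occur with probability at most $2\alpha\le0.01$. This proves (a).\footnote{If \textsc{Filter} reuses the direction found on $S_0$, as the notation of \cite[Appendix D.1]{whfo} suggests, take $f_i=f_{S_0}$ for all $i$ and apply Lemma~\ref{lem:direction} to $S_0$. The same bound on $\Pr(B_i)$ then finishes the proof.}

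\paragraph{Part (b).}
Put $q=\lceil\max\{\alpha^mn,d\}\rceil$ and $z_i=\Sigma_c^{-1/2}(h_i-\mu_p)$. On $G$, Lemma~\ref{lem:direction} lets us choose the sign of $f_S$ so that $f_S(\mu_p)\ge\rho/2$. With $w$ as in \eqref{eq:form}, every point that passes has $w^\top z_i=f_S(h_i)-f_S(\mu_p)<-\rho/4$. If a set $J$ of $q$ poisoned points passes, summing over $J$ shows that $g_J=q^{-1/2}\sum_{i\in J}z_i$ satisfies $\|g_J\|^2\ge q\rho^2/20$.

For a fixed $J$, given only that its members are poisoned, $g_J$ is a centered Gaussian with covariance at most $\I$, so $\E\,e^{\|g_J\|^2/4}\le2^{d/2}$. By Markov's inequality and a union bound, some poisoned set $J$ of size $q$ has $\|g_J\|^2\ge q\rho^2/20$ with probability at most
\[
\binom nq\alpha^q\,2^{d/2}e^{-q\rho^2/80}
\;\le\;\Bigl(\frac{en}{q}\cdot\alpha\cdot\sqrt2\cdot\alpha^m\Bigr)^q
\;\le\;(4\alpha)^q\;\le\;0.01 .
\]
Otherwise at most $q-1<\max\{\alpha^mn,d\}$ poisoned points pass. This proves (b). \qed

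\subsubsection{Proof of Lemma~\ref{lem:direction}}

For $f\in\cF$, in the notation of \eqref{eq:form},
\[
\bigl|\E_Pf^2-1-\alpha f(\mu_p)^2\bigr|
=\bigl|(1-\alpha)(a^2+\|w\|^2-1)+\alpha(s^2-1)\bigr|\le2\varepsilon+\alpha\le0.03\,\alpha\rho^2 .
\]
Since $f(h)=(a,w)^\top y$ and $a^2+\|w\|^2\le1.02$, typicality gives $|\E_Sf^2-\E_Pf^2|\le0.06\,\alpha\rho^2$. Hence
\begin{equation}
\label{eq:energy}
\bigl|\E_Sf^2-1-\alpha f(\mu_p)^2\bigr|\le0.1\,\alpha\rho^2\qquad\text{for all }f\in\cF .
\end{equation}
By \eqref{eq:robust}, $\max_{f\in\cF}f(\mu_p)=\|\hat\Sigma^{-1/2}(\mu_p-\hat\mu)\|\ge\sqrt{1-\varepsilon}\,\rho-\sqrt\varepsilon\ge0.9\rho$. So \eqref{eq:energy} gives $\E_Sf_S^2\ge1+0.7\alpha\rho^2$. It also gives $\E_Sf^2<1+0.35\alpha\rho^2$ whenever $|f(\mu_p)|<\rho/2$. These two bounds differ by more than $\alpha\rho^2/4$. \qed

\subsubsection{Proof of Lemma~\ref{lem:quantile}}

Under the clean law, $f$ is Gaussian with mean in $[-0.1,0.1]$ and variance in $[0.99,1.01]$. So $\{|f|<1\}$ has clean probability between $0.6$ and $0.7$. By \eqref{eq:const}, $\{|f|\ge\rho/4\}$ has clean probability at most $2e^{-\rho^2/50}\le2\alpha^2\le\alpha/10$. Replacing the clean law by $P$ changes these probabilities by at most $\alpha$. Replacing $P$ by $P_S$ changes them by at most $\alpha/5$, because $\{|f|\ge t\}$ is a disjoint union of two closed half-spaces for $t>0$. \qed

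\subsection{Proof of Proposition~\ref{prop:example}}
\label{app:example}

Let $x$ be the first point of the batch with $\Delta^\top x\ge\rho^2/2$. A clean point meets this condition with probability at most $e^{-\rho^2/8}=o(\alpha)$, and a poisoned point meets it with probability $1-o(1)$. Hence $x$ exists and is poisoned with probability $1-o(1)$, and its law is within $o(1)$ of $\cN(\Delta,\I/2)$ in total variation. The bounds below all hold with probability $1-o(1)$.

Since $\rho^2=o(d)$, we have $d/4\le\|x\|^2\le d$ and $|\Delta^\top x|\le2\rho^2$. So the orthogonal projection $u$ of $\Delta$ onto $x^\perp$ satisfies $\|u-\Delta\|\le4\rho^2/\sqrt d$. Let $M=\E_S\,hh^\top$, whose mean is $(1-\alpha/2)\I+\alpha\Delta\Delta^\top$, and define
\[
\hat\mu=0,\qquad\hat\Sigma=\frac{M-\alpha uu^\top}{1-\alpha/2}.
\]
The calculation after \eqref{eq:typical} gives $\E\|M-\E M\|_F^2\le9d^2\rho^4/n_r=o(\alpha^2)$, and it shows that the batch is typical. As $\rho^3=o(\sqrt d)$,
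\[
\|\hat\Sigma-\I\|_F\le2\|M-\E M\|_F+4\alpha\rho\|u-\Delta\|=o(\alpha).
\]
In particular \eqref{eq:robust} holds, so $T\ge1$ by \eqref{eq:T}.

The whitened second-moment matrix equals $(1-\alpha/2)\I+\alpha\hat\Sigma^{-1/2}uu^\top\hat\Sigma^{-1/2}$, so its top eigenvector is parallel to $\hat\Sigma^{-1/2}u$. Using $u^\top x=0$, we get
\[
|f_S(x)|=\frac{|u^\top(\hat\Sigma^{-1}-\I)x|}{\|\hat\Sigma^{-1/2}u\|}=O(\alpha\sqrt d)=o(1).
\]
Thus the poisoned point $x$ passes, and $\alpha_{\rm out}\ge1/n_r$. \qed

\subsection{Necessity of restricting $k$ and $\beta$}
\label{app:params}

In both examples we take $\mu_c=0$, $\mu_p=\rho e_d$, $\Sigma_p=0$ and exact estimates, and we let the batch sizes tend to infinity.

Suppose first that the data are projected onto their top $k<d$ principal directions. Following the example in \cite[Appendix D.3]{whfo}, let $\Sigma_c=\operatorname{diag}(\sigma^2,\dots,\sigma^2,1)$ with $\sigma^2>1+\alpha\rho^2$. In the limit these directions are orthogonal to $e_d$. The poisoned points are then projected onto the clean mean, and they all pass.

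Suppose next that $\beta$ is a fixed finite constant. The QUE score of $\tilde h$ is then proportional to $\tilde h^\top Q_\beta\tilde h$, where $Q_\beta=\exp\bigl(\beta(\tilde\Sigma-\I)/(\|\tilde\Sigma\|-1)\bigr)$ and $\tilde\Sigma$ is the whitened second-moment matrix. For $\Sigma_c=\I$ we have $\tilde\Sigma\to(1-\alpha)\I+\alpha\Delta\Delta^\top$, so the limiting eigenvalues of $Q_\beta$ lie in $[e^{-\beta},e^\beta]$. The quadratic form is thus at most $e^\beta\rho^2$ at a poisoned point and at least $e^{-\beta}\|h\|^2$ at a clean point $h$. Once $d\ge4e^{2\beta}\rho^2$, most clean points outscore every poisoned point, and again all poisoned points pass.

\end{document}
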